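# Higher-Order Quantum Ridgelet Transform: Provable Exponential Speedup in Finding Winning Tickets of Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A central question in quantum machine learning (QML) is whether quantum computation can train a classical neural network on classical data exponentially faster than every classical algorithm. The quantum ridgelet transform was proposed for this purpose, but its application to finding sparse subnetworks has been dequantized. We prove such a speedup, unconditionally, for shallow networks whose activation function is a black box. We construct a higher-order quantum ridgelet transform and use it to fit arbitrary labels on any $M$ integer points in general position in dimension $D$, with $\widetilde O(M/D)$ hidden nodes and in polynomial time. The algorithm works for every sign activation with a flat Fourier spectrum, including a random one. Conversely, for a random activation and suitable inputs with i.i.d. entries, every classical algorithm making polynomially many evaluations needs $\widetilde\Omega(\min\{M,M^2/D^2\})$ nodes, even with arbitrary real weights. Thus for $M\ge D^2$ no such algorithm substantially improves on random features. For $M=D^5$, matching the width that the quantum algorithm reaches in time $\mathrm{poly}(D)$ takes $\exp(\widetilde\Omega(D))$ classical evaluations. No quantum memory access, cryptographic assumption, or algebraic code is used.

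## 1. Introduction

QML seeks learning tasks that quantum computers solve much faster than classical ones. The known rigorous advantages of this size rely, for example, on labels that encode discrete logarithms (Liu et al., 2021) or on quantum access to the data (Lewis et al., 2025), or they concern memory (Zhao et al., 2026). One would like an advantage in runtime for the basic task of fitting an ordinary neural network to a list of classical examples.

Yamasaki et al. (2023) proposed a route to this goal. A network with one hidden layer,

$$\hat f(x)=\sum_{n=1}^N w_n\,g(a_n^\top x-b_n),\tag{1}$$

is a subnetwork of the huge network that contains every node $(a,b)$. Their quantum ridgelet transform (QRT) writes the weights of that network into amplitudes. Measurements then select a narrow trainable subnetwork, a *winning ticket* in the language of Frankle & Carbin (2019). They compared the runtime with the $\exp(O(D))$ cost of the known classical transforms, and they compared the resulting networks numerically with random features (Rahimi & Recht, 2008). Isogai et al. (2026) later sampled the same distribution classically in time polynomial in $D$ and the number $M$ of examples. This left open whether finding winning tickets admits any superpolynomial quantum speedup on datasets of polynomial size.

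We show that it does when $g$ is a black box. The amplitudes produced by QRT are linear in the examples. We use amplitudes of degree up to $D-1$ in the examples. We obtain three results.

1. (Sec. 2) We formulate the **higher-order ridgelet transform**. We prove that a single Fourier sample identifies which examples occur in a term of this transform, for every integer dataset in general position.
2. (Sec. 3) We implement the transform in quantum polynomial time. For any $\beta\in[-1,1]^M$ with $\|\beta\|_2^2\le 1.99D$, this samples a node whose expected outputs on the examples are exponentially close to $\beta$.
3. (Sec. 4) We find winning tickets with $\widetilde O(M/D)$ nodes for arbitrary labels. We also prove a nearly tight lower bound for **all classical algorithms**. The gap in width is quadratic at polynomial cost, and the gap in cost is exponential in $D$ at equal width, both up to logarithmic factors.

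**Contribution to provable quantum advantage.** Erasing a register by decoding in the Fourier basis is an idea of Regev (2009). It underlies the random-oracle separation of Yamakawa & Zhandry (2022) and decoded quantum interferometry (Jordan et al., 2025), and our circuit follows their template. The closest separations are those of Kramer et al. (2026), for approximate optimization over folded Reed–Solomon codes, and of Sun & Wootters (2026), who reach unfolded Reed–Solomon codes by encoding a folded instance in the oracle.

Those separations need an algebraic code, both for decoding and for hardness. In a neural network the code is generated by the dataset, which the learner cannot choose. We remove the algebraic code from both sides. With sufficiently precise weights, lattice reduction decodes *every* dataset in general position. Hardness comes from an argument about base-$p$ digits of i.i.d. inputs. Our lower bound must also control all real linear combinations of many adaptively chosen nodes, whereas the earlier bounds concern one codeword.

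The scope of the result is as follows. The separation is relative to an oracle for $g$, and it concerns empirical risk rather than generalization. The polynomials have large degree. Flatness excludes ReLU and threshold activations, for which width $O(M/D)$ is already achievable classically (Baum, 1988; Bubeck et al., 2020). Our theorems show that quantum computation nearly retains this width when the activation has no shape to exploit, and that classical computation cannot.

## 2. Higher-Order Ridgelet Transform

### 2.1 Formulation of Higher-Order Ridgelet Transform

Write $[M]=\{1,\dots,M\}$, $\mathbb Z_P=\{0,\dots,P-1\}$, and $e_P(z)=e^{2\pi \mathrm i z/P}$. Logarithms are binary, $D$ is sufficiently large, and $\widetilde O,\widetilde\Omega$ hide logarithmic factors. The quantum algorithms use three assumptions.

- The inputs $x_1,\dots,x_M\in\{0,\dots,H\}^D$, with $M\ge D$, are in **general position**: any $D$ of them are linearly independent.
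- The activation $g:\mathbb R\to\{\pm1\}$ is **flat** on $\mathbb Z_P$ for a given prime $P$. This means that, for a constant $\gamma>0$,
$$\hat g(v):=\frac1P\sum_{z\in\mathbb Z_P}g(z)e_P(-vz)\quad\text{satisfies}\quad|\hat g(v)|\le P^{-\gamma}\quad\text{for all }v\in\mathbb Z_P.$$
We can evaluate $g$ on $\mathbb Z_P$ in superposition.
- The precision satisfies $\log P\ge C_\gamma D^2\log(MH)$ for a sufficiently large constant $C_\gamma$.

By Hoeffding's inequality, independent uniform signs are flat with $\gamma=1/3$, except with probability $4P\exp(-P^{1/3}/4)$. The Legendre symbol, with value $1$ at $0$, is an efficiently computable example by the Gauss sum bound.

Let $B=\lfloor P/(DH)\rfloor$ and $\mathbb B=\{0,\dots,B-1\}^D$. For $a\in\mathbb B$ we have $0\le a^\top x_m<P$. Networks with such weights and zero biases are therefore of the form (1), and they are also discretized networks in the sense of Yamasaki et al. (2023).

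For a function $\alpha$ on the subsets of $[M]$, define its **higher-order ridgelet transform** by

$$\mathcal R[\alpha](a)=B^{-D/2}\sum_{I\subseteq[M]}\alpha(I)\prod_{m\in I}g(a^\top x_m),\qquad a\in\mathbb B.$$

If $\alpha$ is supported on singletons, this is, up to normalization, the discrete ridgelet transform at $b=0$ with ridgelet function $g$. The term indexed by $I$ is the unit vector

$$|\psi_I\rangle=B^{-D/2}\sum_{a\in\mathbb B}\ \prod_{m\in I}g(a^\top x_m)\,|a\rangle .$$

### 2.2 Recovery of Examples from a Fourier Slice

Apart from boundary effects, $\psi_I$ is invariant under integer translations orthogonal to $\{x_m:m\in I\}$. Its Fourier transform therefore concentrates near the slice spanned by these inputs modulo $P$. Flatness makes a sample from this slice generic: its only short integer relations are those translations. Lattice reduction finds them, and general position then determines $I$.

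This use of lattice reduction is related to the orthogonal-lattice method of Nguyen & Stern (1999) and to the hidden subgroup algorithm for $\mathbb Z^k$ of Kuperberg (2025). Let $F_P$ denote the quantum Fourier transform on $\mathbb Z_P$. Appendix A proves the following theorem.

**Theorem 2.1 (Recovery of examples from one Fourier sample).** *There is a map $\mathrm{Dec}$ from $\mathbb Z_P^D$ to subsets of $[M]$, computable from the inputs in deterministic time $\mathrm{poly}(M,\log P)$, with the following property. If $|I|\le D-1$ and $s$ is obtained by measuring $F_P^{\otimes D}|\psi_I\rangle$, then*
$$\Pr[\mathrm{Dec}(s)\ne I]\le (MH)^{-2D}.$$

## 3. Higher-Order Quantum Ridgelet Transform

Controlled evaluations of $g$ map $|I\rangle$ to $|I\rangle|\psi_I\rangle$. Theorem 2.1 lets us erase $I$, so that different terms interfere. We apply the resulting transform to a product state. Choose $|\vartheta_m|\le\pi/4$ with $\sin2\vartheta_m=\beta_m$, and let

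$$|\alpha\rangle=\bigotimes_{m=1}^M(\cos\vartheta_m|0\rangle+\sin\vartheta_m|1\rangle).\tag{2}$$

Then $|\mathcal R[\alpha](a)|^2=B^{-D}\prod_m(1+\beta_m g(a^\top x_m))$. This weight favors nodes whose outputs agree with $\beta$.

**Algorithm 1: Sampling a node by higher-order QRT.**

*Input:* $\beta\in[-1,1]^M$. *Output:* $a\in\mathbb B$.

1. Prepare (2) in the first register, identifying bit strings with subsets $I$.
2. Prepare the uniform superposition over $a\in\mathbb B$ in the second register.
3. For each $m$, controlled on $m\in I$, apply the phase $g(a^\top x_m)$.
4. Apply $F_P^{\otimes D}$ to the second register, perform $|I,s\rangle\mapsto|I\triangle \mathrm{Dec}(s),s\rangle$, and undo $F_P^{\otimes D}$.
5. Measure the second register. Return the outcome if it lies in $\mathbb B$, and return $0$ otherwise.

The next theorem is proved in Appendix B.

**Theorem 3.1 (Sampling a node with prescribed mean outputs).** *Fix $\kappa>0$. If $\|\beta\|_2^2\le(2-\kappa)D$, then Algorithm 1 runs in time $\mathrm{poly}(M,\log P)$, evaluates $g$ only $O(M)$ times, and satisfies*
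$$\big|\mathbb E\,g(a^\top x_m)-\beta_m\big|\le2^{-\Omega(D)}\qquad\text{for every }m\in[M].$$

In particular, let $M\le(2-\kappa)D$ and let $\beta$ be any vector of sign labels. Then a *single* sampled node fits every label with probability $1-2^{-\Omega(D)}$. The threshold $2D$ coincides with the perceptron capacity of Cover (1965).

## 4. Application to Winning Tickets of Neural Networks

### 4.1 Setting for Winning Tickets

We are given classical examples $(x_m,y_m)$ with $y_m\in[-1,1]$. We must select few nodes and their output weights so that the empirical risk

$$J(\hat f)=\frac1M\sum_{m=1}^M|y_m-\hat f(x_m)|^2$$

is small. We assume nothing about the decay of the ridgelet coefficients of the labels. The best constant predictor has risk $\mathrm{Var}(y)=M^{-1}\sum_m(y_m-\bar y)^2$, where $\bar y$ is the mean label.

A classical competitor may evaluate $g$ adaptively at arbitrary real points. It has unlimited computation between evaluations and may output (1) with arbitrary real $a_n,b_n,w_n$. A **random activation** has an independent uniform sign at each point, independently of the examples. Only finitely many of these signs are ever used.

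### 4.2 Quantum Algorithm for Finding Winning Tickets and Performance Analysis

We average sampled nodes, as in Barron (1993), and iterate on the residual.

**Algorithm 2: Finding a winning ticket.**

Set $\hat f=0$ and $N_0=\lceil32(M/D)\ln(4M)\rceil$. For each $\sigma=1,\frac12,\frac14,\dots$ with $\sigma>\epsilon$, do the following.

1. Set $\beta_m=\sqrt{D/M}\,(y_m-\hat f(x_m))/\sigma$.
2. Sample $a_1,\dots,a_{N_0}$ independently by Algorithm 1.
3. Add $\sigma\sqrt{M/D}\,N_0^{-1}\sum_n g(a_n^\top x)$ to $\hat f$ if this makes every residual at most $\sigma/2$ in absolute value. Otherwise discard the samples and return to Step 2.

Appendix C proves the resulting guarantee.

**Theorem 4.1 (Width and runtime of the quantum algorithm).** *Assume the conditions of Sec. 2.1 and $D\ge C\log M$ for a sufficiently large constant $C$. For all labels and all $\epsilon,\delta\in(0,1/2]$, with probability at least $1-\delta$, Algorithm 2 stops within time $\mathrm{poly}(M,\log P,\log\frac1\epsilon,\log\frac1\delta)$. Its output satisfies $\max_m|y_m-\hat f(x_m)|\le\epsilon$ and has*
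$$N=O\Big(\frac MD\log M\,\log\frac1\epsilon\Big)$$
*nodes.*

### 4.3 Lower Bound for Classical Algorithms

The hard inputs are i.i.d. floating-point numbers in a prime base. Fix a prime $p$ with $2^{20M^3}<p<2^{21M^3}$, and set

$$x_{m,i}=c_{m,i}\,p^{k_{m,i}},\qquad c_{m,i}\in[p-1],\quad k_{m,i}\in[M^{12}],\tag{3}$$

with all mantissas and exponents independent and uniform. Each entry has $\mathrm{poly}(M)$ bits.

For a node $\theta=(a,b)$, write $z_m(\theta)=a^\top x_m-b$, and call $\theta$ nonconstant if $a\ne0$. A classical algorithm could search efficiently if many nodes shared their preactivations $z_m(\theta)$, because one evaluation would then inform it about many nodes. The next theorem limits such sharing.

Bounds on coincidences among generic projections were proved by Matoušek et al. (2008) and Hair & Sahai (2026). In the latter work, the bit length grows at least linearly with the number of points projected. We need polynomial bit length for exponentially many nodes, and we must also control coincidences between different examples. The proof is in Appendix D.

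**Theorem 4.2 (Few coincidences among preactivations).** *With probability $1-O(1/M)$, the inputs (3) are in general position and have the following property. Let $\ell$ be an integer with $\log M\le\ell\le M$, and let $A$ be any set of at most $2^\ell$ nonconstant real nodes. The pairs $(\theta,m)\in A\times[M]$ can be divided into good and bad pairs so that:*

1. *each node is in at most $40D\ell^2$ bad pairs;*
2. *distinct good pairs with the same $m$ have distinct values $z_m(\theta)$;*
3. *each real number is the value of at most $16\ell^2$ good pairs.*

From this property, Appendix E derives a tradeoff between width, evaluations, and risk.

**Theorem 4.3 (Classical lower bound for winning tickets).** *Fix inputs with the property in Theorem 4.2 and any labels, and let $g$ be a random activation. Suppose a randomized classical algorithm makes at most $Q\ge1$ evaluations and outputs a network (1) with at most $N$ nodes. With probability at least $1-1/M$,*
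$$J(\hat f)\ge\mathrm{Var}(y)-CN\left(\frac{\log(QM)\log^2M}{M}+\frac{D^2\log^4(QM)}{M^2}\right),\tag{4}$$
*where $C$ is an absolute constant.*

### 4.4 Advantage of Using Higher-Order Quantum Ridgelet Transform

For the inputs (3), we can take $\log P=\mathrm{poly}(M)$, and a random activation is flat with overwhelming probability. Theorems 4.1 and 4.3 therefore apply to the same instances. Substituting $M=D^2$ and $M=D^5$ gives the main conclusion.

**Corollary 4.4 (Exponential quantum speedup).** *Draw the inputs from (3), choose any labels with $\mathrm{Var}(y)\ge1/2$, and draw a random activation. Fix $\epsilon\in(0,1/4)$.*

1. *For $M=D^2$, a quantum algorithm reaches risk $\epsilon$ with $O(D\log D)$ nodes in time $\mathrm{poly}(D)$, with probability $1-o(1)$. Any classical algorithm that makes $\mathrm{poly}(D)$ evaluations and reaches risk $1/4$ with constant probability needs $\Omega(D^2/\log^4D)$ nodes.*
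2. *For $M=D^5$, a quantum algorithm reaches risk $\epsilon$ with $O(D^4\log D)$ nodes in time $\mathrm{poly}(D)$, with probability $1-o(1)$. Any classical algorithm that reaches risk $1/4$ at that width with constant probability needs $\exp(\Omega(D/\log^3D))$ evaluations.*

For polynomial $Q$, the width $\widetilde\Omega(\min\{M,M^2/D^2\})$ required by (4) is optimal up to logarithms. First, $2M$ nodes drawn from a continuous distribution give an i.i.d. sign matrix, which has rank $M$ with high probability. These are random features.

Second, following Prange (1962), one can choose $D$ examples at random and solve a linear system that sends them to random preactivations with desired signs. The other outputs are fresh signs. This realizes any mean vector with $\|\beta\|_\infty\le D/M$, and Algorithm 2 with $D/M$ replaced by $(D/M)^2$ then uses $\widetilde O(M^2/D^2)$ nodes. The quantum gain is thus an increase in correlation per node from $D/M$ to $\sqrt{D/M}$.

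## 5. Conclusion

Although QRT-based sampling has been dequantized, its higher-order version yields a provable exponential speedup for finding narrow shallow networks with a black-box activation. The quantum algorithm handles all labels on all integer inputs in general position, and its output is an ordinary network whose risk can be checked classically. It remains open whether a comparable separation holds for an explicit activation, such as the Legendre symbol, under a standard assumption. It is also open whether Theorem 4.3 persists when preactivations are reduced modulo a prime of polynomial bit length.

## Appendices

Appendices A, B, and C prove the quantum results, Theorems 2.1, 3.1, and 4.1. Appendices D and E prove the classical results, Theorems 4.2 and 4.3, and can be read independently of the first three.

## A. Proof on Recovery of Examples from a Fourier Slice

We use the following result of Lenstra et al. (1982, Propositions 1.12 and 1.26). Given an integer lattice of rank $D+1$, one can compute a reduced basis in polynomial time. If the lattice contains $r$ independent vectors of norm at most $L$, then the first $r$ basis vectors have norm at most $2^{D/2}L$.

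*Proof of Theorem 2.1.* Put $h=(MH)^D$. Every minor of the input matrix has absolute value at most $D!H^D\le h$, and $P\ge h^{C_\gamma D}$. Let $|z|_P$ be the distance from $z$ to $P\mathbb Z$.

Given $s$, the decoder reduces the lattice
$$\mathcal L_s=\{(h^5u,t):u\in\mathbb Z^D,\ t\in\mathbb Z,\ t\equiv u^\top s\pmod P\}.$$
It keeps the basis vectors of norm at most $h^8$. It returns the set of $m$ such that $u^\top x_m=0$ for every kept vector $(h^5u,t)$.

Fix $I$. Let $\Lambda=\{u\in\mathbb Z^D:u^\top x_m=0\text{ for all }m\in I\}$ and $r=D-|I|$. By Cramer's rule, $\Lambda$ contains independent vectors $u_1,\dots,u_r$ with $\|u_j\|_\infty\le h$. On $\mathbb Z_P^D$, define $\chi(a)=\prod_{m\in I}g(a^\top x_m\bmod P)$, so that $\psi_I=B^{-D/2}1_{\mathbb B}\,\chi$.

**Step 1: the true relations hold approximately.** Let $u$ be one of the $u_j$, and let $K=\lceil P/h^5\rceil$. Since $\chi$ is invariant under translation by $u$, for $0\le k<K$ we have
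$$\mathbb E\,e_P(ku^\top s)=\sum_a\psi_I(a)\psi_I(a+ku)\ge1-\frac{k\|u\|_1}{B}\ge1-\frac{KDh}{B}.$$
If $|u^\top s|_P>h^5$, summing the geometric series gives
$$\Big|\frac1K\sum_{k<K}e_P(ku^\top s)\Big|\le \frac{P}{2Kh^5}\le\frac12.$$
Averaging the first inequality over $k$, and using $K\le2P/h^5$ and $B\ge P/(2DH)$, we obtain
$$\Pr[|u^\top s|_P>h^5]\le\frac{2KDh}B\le\frac{8D^2H}{h^4}.$$
Except with probability $8D^3H/h^4\le1/(2h^2)$, all $u_j$ therefore satisfy $|u_j^\top s|_P\le h^5$.

**Step 2: there are no false relations.** Fix $u\in\mathbb Z^D\setminus\Lambda$ with $\|u\|_\infty\le h^3$. First consider the state $P^{-D/2}\chi$ on all of $\mathbb Z_P^D$. The inputs indexed by $I$ are independent modulo $P$, because they have a nonzero maximal minor smaller than $P$ in absolute value. A Fourier sample of this state is thus distributed as $\sum_{m\in I}v_mx_m$, where the $v_m$ are independent with law $|\hat g(v)|^2$.

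Some $m\in I$ has $0<|u^\top x_m|\le DHh^3<P$. Conditioning on all $v_{m'}$ with $m'\ne m$, we see that the inner product of $u$ with this sample takes each residue with probability at most $P^{-2\gamma}$.

To return to $\psi_I$, expand $1_{\mathbb B}(a)=\sum_\nu d_\nu e_P(\nu^\top a)$. In one dimension the coefficient at $\nu\ne0$ is at most $1/(2|\nu|_P)$ in absolute value, so $\sum_\nu|d_\nu|\le(2+\ln P)^D$. Multiplication by a character only translates the Fourier distribution. The triangle inequality, applied after projecting onto the event below, gives
$$\Pr[|u^\top s|_P\le h^8]\le(P/B)^D(2+\ln P)^{2D}(2h^8+1)P^{-2\gamma}.$$
Summing over at most $(2h^3+1)^D$ vectors $u$ gives $h^{O(D)}(2+\ln P)^{2D}P^{-2\gamma}$. This is at most $1/(2h^2)$ when $C_\gamma$ is large. Outside this event, every vector $(h^5u,t)\in\mathcal L_s$ of norm at most $h^8$ has $u\in\Lambda$.

**Step 3: decoding.** Suppose neither exceptional event occurs. By Step 1, $\mathcal L_s$ contains $r$ independent vectors of norm at most $Dh^6$. The first $r$ reduced basis vectors $(h^5u_j',t_j)$ thus have norm at most $2^{D/2}Dh^6\le h^8$, and they are kept.

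The $u'_j$ are independent. Otherwise, Cramer's rule and Hadamard's inequality would give a nontrivial integer relation $\sum_j\lambda_ju'_j=0$ with $|\lambda_j|\le h^{3D}$. Then $\sum_j\lambda_jt_j$ would be a multiple of $P$ of absolute value at most $Dh^{3D+8}<P$. It would vanish, contradicting the independence of the basis.

By Step 2, the vectors $u$ kept by the decoder therefore span the same real space as $\Lambda$. The decoder returns those $m$ for which $x_m$ lies in the span of the inputs indexed by $I$. Since $|I|\le D-1$, general position shows that this set is $I$. ∎

## B. Proof on Sampling by Higher-Order Quantum Ridgelet Transform

*Proof of Theorem 3.1.* Let $V$ be the isometry implemented by Steps 2–4, and again put $h=(MH)^D$. For $|I|\le D-1$, Theorem 2.1 gives
$$\big\|V|I\rangle-|\emptyset\rangle|\psi_I\rangle\big\|^2=2\Pr[\mathrm{Dec}(s)\ne I]\le2/h^2.\tag{5}$$

Let $X_m$ flip the $m$th input qubit, and let $G_m$ multiply $|a\rangle$ by $g(a^\top x_m\bmod P)$. Since $g^2=1$, we have $G_m|\psi_I\rangle=|\psi_{I\triangle\{m\}}\rangle$. For $|I|\le D-2$, two applications of (5) give
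$$\|(G_mV-VX_m)|I\rangle\|\le2\sqrt2/h.$$

Under the distribution $|\alpha(I)|^2$, the size $|I|$ is a sum of independent bits with mean
$$\sum_m\sin^2\vartheta_m=\sum_m\frac{1-\sqrt{1-\beta_m^2}}2\le\frac{\|\beta\|_2^2}2\le\Big(1-\frac\kappa2\Big)D.$$
Chernoff's bound gives $q:=\Pr[|I|>D-2]\le2^{-\Omega(D)}$. There are at most $M^D$ smaller sets, so $\sum_{|I|\le D-2}|\alpha(I)|\le M^{D/2}$. Since $\|G_mV-VX_m\|\le2$, it follows that
$$\|(G_mV-VX_m)|\alpha\rangle\|\le3M^{-D/2}+2\sqrt q\le2^{-\Omega(D)}.$$
Taking the inner product with $V|\alpha\rangle$ shows that the expectation of $G_m$ is within $2^{-\Omega(D)}$ of $\langle\alpha|X_m|\alpha\rangle=\beta_m$.

By (5) and the same splitting of $\alpha$, the part of $V|\alpha\rangle$ outside $\mathbb B$ has norm at most $2M^{-D/2}+\sqrt q$. The replacement in Step 5 thus changes the expectation by at most $2^{-\Omega(D)}$.

The decoder can be run reversibly in polynomial time. The state preparations and Fourier transforms (Hales & Hallgren, 2000) can be implemented with total error $2^{-D}$ in polynomial time. Only Step 3 evaluates $g$. ∎

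## C. Proof on Width and Runtime of the Quantum Algorithm

*Proof of Theorem 4.1.* By induction, every residual has absolute value at most $\sigma$ when round $\sigma$ starts. Hence $\|\beta\|_\infty\le1$ and $\|\beta\|_2^2\le D$, and Theorem 3.1 applies with $\kappa=1$. Its error is at most $\frac14\sqrt{D/M}$ because $D\ge C\log M$.

By Hoeffding's inequality, the probability that some average $N_0^{-1}\sum_ng(a_n^\top x_m)$ differs from its expectation by more than $\frac14\sqrt{D/M}$ is at most
$$2M\exp\Big(-\frac{N_0D}{32M}\Big)\le\frac12.$$
Otherwise every average is within $\frac12\sqrt{D/M}$ of $\beta_m$, and every new residual is at most $\sigma/2$ in absolute value.

Each attempt thus succeeds with probability at least $1/2$. There are $\lceil\log(1/\epsilon)\rceil$ rounds, each adding $N_0$ nodes. With probability at least $1-\delta$, they need $O(\log(1/\epsilon)+\log(1/\delta))$ attempts in total. ∎

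## D. Proof on Coincidences among Preactivations

Write a node as $\theta=(\theta_0,\dots,\theta_D)$, with $\theta_0=-b$ and $\theta_i=a_i$. Put $c_{m,0}=1$ and $k_{m,0}=0$, so that
$$z_m(\theta)=\sum_{i=0}^D\theta_ic_{m,i}p^{k_{m,i}}.$$

**Lemma D.1.** *With probability $1-O(1/M)$, the following hold.*

- *(a) The inputs are in general position.*
- *(b) For any $1\le K\le4M^2$ and any $K$ pairs $(i_j,\tau_j)\in\{0,\dots,D\}\times\mathbb Z$, fewer than $2K$ indices $m$ admit an equality $\tau_j+k_{m,i_j}=\tau_{j'}+k_{m,i_{j'}}$ with $i_j\ne i_{j'}$.*
- *(c) No nonzero integer array $(t_{m,i})_{m\in[M],i\in[D]}$ with $|t_{m,i}|\le2^{8M}$ satisfies $\prod c_{m,i}^{t_{m,i}}=1$ in $\mathbb F_p$.*

*Proof.* For fixed exponents, each $D\times D$ minor is a nonzero polynomial of degree $D$ in the mantissas. By the Schwartz–Zippel lemma, (a) fails with probability at most $2^MD/(p-1)$.

In (c) there are at most $2^{10M^3}$ arrays. For each, condition on all mantissas except one with a nonzero exponent. The equation then holds with probability at most $2^{8M}/(p-1)$.

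A failure of (b) specifies $i_1,\dots,i_K$ and $2K$ triples $(m,j,j')$ with distinct $m$. There are at most $(D+1)^K(MK^2)^{2K}$ such specifications. View the triples as edges on $[K]$, and expose their rows of exponents in order. At least $K$ edges close a cycle. For each of these, the earlier rows determine $\tau_j-\tau_{j'}$, so the required equality has conditional probability at most $M^{-12}$. The total failure probability is at most
$$\sum_{K=1}^{4M^2}\big((D+1)M^2K^4M^{-12}\big)^K\le\sum_{K\ge1}(512/M)^K=O(1/M).\qquad∎$$

Fix inputs satisfying Lemma D.1. Call $\phi,\phi'\in\mathbb F_p^\times$ **$m$-neighbors** if $\phi/\phi'=c_{m,i}/c_{m,i'}$ for some distinct $i,i'\in\{0,\dots,D\}$. By (c), neighbors are distinct.

**Lemma D.2.** *Every nonempty $\Psi\subseteq\mathbb F_p^\times$ with $|\Psi|\le2^{8M}$ has an ordering in which each element has an earlier $m$-neighbor for at most $\log|\Psi|$ indices $m$.*

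*Proof.* It suffices to find, in each nonempty subset of $\Psi$, an element having $m$-neighbors in that subset for at most $\log|\Psi|$ indices $m$. We can then place it last and recurse.

Take a connected component of the neighbor graph on the subset. Each directed $m$-edge has an exponent vector in $(\mathbb Z^D)^M$, with entries in $\{0,\pm1\}$, that is nonzero exactly in block $m$. By (c), these vectors sum to zero along every simple cycle. Summing along paths from a root therefore embeds the component in $(\mathbb Z^D)^M$ so that $m$-neighbors differ exactly in block $m$.

Suppose every point of a nonempty finite subset of a product has such neighbors in at least $d$ blocks. Then the subset has at least $2^d$ points. Indeed, splitting along a nonconstant block gives at least two parts, each with the same property for $d-1$. Hence some point of the component has neighbors in at most $\log|\Psi|$ blocks. ∎

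*Proof of Theorem 4.2.* We may assume that the nodes have integer coordinates. To see this, choose a $\mathbb Q$-linear map from the span of their coordinates to $\mathbb Q$ that is injective on those coordinates together with $0$, and clear denominators. The nodes stay distinct and nonconstant, and equal preactivations stay equal. So the conclusions for the images imply those for $A$.

**Digits.** We use the heavy-child idea of Sleator & Tarjan (1983). Digit $\tau\ge0$ of an integer $z$ is $\lfloor z/p^\tau\rfloor\bmod p$. Let $A_i=\{\theta_i:\theta\in A\}$. In each residue class modulo $p^\tau$ that meets $A_i$, fix a most frequent value of digit $\tau$ among the elements of $A_i$ in that class. For $z$ in the class, let $\delta_{i,\tau}(z)\in\mathbb F_p$ be digit $\tau$ of $z$ minus this value. On classes that miss $A_i$, put $\delta_{i,\tau}=0$.

If $\delta_{i,\tau}(z)\ne0$, then passing from modulus $p^\tau$ to $p^{\tau+1}$ at least halves the number of elements of $A_i$ congruent to $z$. Hence, for each $i$ and each integer $z$,
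$$\#\{\tau:\delta_{i,\tau}(z)\ne0\}\le\ell+1.\tag{6}$$
Also, if $z$ and $z'$ lie in a common class modulo $p^\tau$ that meets $A_i$, then
$$(z-z')/p^\tau\equiv\delta_{i,\tau}(z)-\delta_{i,\tau}(z')\pmod p.\tag{7}$$

**Marks and good pairs.** Let $v_p$ be the $p$-adic valuation. Give each $\theta\in A$ two kinds of marks $(i,\tau,\phi)$:

- a *digit mark* whenever $\phi=\delta_{i,\tau}(\theta_i)\ne0$;
- a *leading mark* for each $i\ge1$ with $\theta_i\ne0$, where $\tau=v_p(\theta_i)$ and $\phi=\theta_i/p^\tau\bmod p$.

We call $\phi$ the label of the mark and $\tau+k_{m,i}$ its position at example $m$. A node has at most $(D+1)(\ell+1)+D\le4D\ell$ marks.

Let $\Psi$ consist of all products $\phi c_{m,i}$, where $\phi$ is any label, $m\in[M]$, and $0\le i\le D$. It contains all labels, and $|\Psi|\le8M^42^\ell\le2^{8\ell}$. Order it by Lemma D.2. Declare $(\theta,m)$ good if both of the following hold.

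- (G1) Marks of $\theta$ with different coordinates $i$ have different positions at $m$.
- (G2) No label of $\theta$ has an earlier $m$-neighbor in $\Psi$.

**Conclusion 1.** For a given node, (G1) fails for at most $8D\ell$ indices by Lemma D.1(b). Condition (G2) fails for at most $4D\ell\cdot8\ell$ indices. The total is at most $40D\ell^2$.

**Conclusion 2.** Suppose $(\theta,m)$ and $(\theta',m)$ are good, $\theta\ne\theta'$, and $z_m(\theta)=z_m(\theta')$. Put $\tau_i=v_p(\theta_i-\theta_i')$ and $\sigma=\min_i(\tau_i+k_{m,i})$, and let $I_0$ be the set of minimizers. Dividing $z_m(\theta)-z_m(\theta')$ by $p^\sigma$ and using (7), we get
$$\sum_{i\in I_0}c_{m,i}\big(\delta_{i,\tau_i}(\theta_i)-\delta_{i,\tau_i}(\theta'_i)\big)=0\quad\text{in }\mathbb F_p.$$
Every summand is nonzero, so $|I_0|\ge2$. Each $i\in I_0$ also gives $\theta$ or $\theta'$ a digit mark at position $\sigma$. By (G1), each node has such a mark for at most one $i$.

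Thus $I_0=\{i,i'\}$, and the equation reads $c_{m,i}\phi=c_{m,i'}\phi'$ for labels $\phi$ of $\theta$ and $\phi'$ of $\theta'$. These labels are $m$-neighbors. The later one violates (G2), a contradiction.

**Conclusion 3.** Fix $z$, and let $(\theta,m)$ be good with $z_m(\theta)=z$. Since $\theta$ is nonconstant, (G1) gives it a unique leading mark $(i,\tau,\phi)$ of least position $\sigma$. Then
$$z-\theta_0\equiv\phi c_{m,i}p^\sigma\pmod{p^{\sigma+1}}.$$
Condition (G1) also forces $\delta_{0,\sigma}(\theta_0)=0$. So (7) gives $\delta_{0,\sigma}(z)=\phi c_{m,i}$.

By (6), $\phi c_{m,i}$ is one of at most $\ell+1$ elements determined by $z$. It lies in $\Psi$ and is an $m$-neighbor of $\phi$. By (G2), $\phi$ is the earlier of the two. Each element of $\Psi$ has an earlier $m$-neighbor for at most $8\ell$ indices, so at most $8\ell(\ell+1)\le16\ell^2$ indices $m$ can occur. By Conclusion 2, each contributes at most one good pair. ∎

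## E. Proof on the Classical Lower Bound

We first show that the algorithm can learn much about only a short list of nodes, as in Yamakawa & Zhandry (2022). We then bound all linear combinations of listed nodes simultaneously.

We use Azuma's inequality in the following form. Let $\xi_j$ be independent uniform signs, and let the real number $d_j$ depend only on earlier signs. If $\sum_jd_j^2\le s^2$ always, then $\Pr[|\sum_jd_j\xi_j|>\lambda]\le2e^{-\lambda^2/(2s^2)}$.

*Proof of Theorem 4.3.* Put
$$Q'=Q+M^2,\qquad\ell=\lceil\log(2MQ')\rceil,\qquad T=40D\ell^2,\qquad\mu=16\lceil\log M\rceil^2.$$
Then $\ell=O(\log(QM))$. Inequality (4) is trivial if the subtracted term exceeds $1$. By taking $C$ large, we may therefore assume $1\le N\le M$ and $T<M$. In particular, $\ell\le M$.

Fix the algorithm's coins. Merge repeated output nodes, and collect those with $a=0$ into a constant term. After adding nodes of weight zero, the output is a constant plus a combination of exactly $N$ distinct nonconstant nodes.

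Let the algorithm finally evaluate $g$ at all preactivations of these nodes. Removing repetitions and padding, we may assume it evaluates exactly $Q'$ distinct points $z^{(1)},z^{(2)},\dots$. The answers $\xi_1,\xi_2,\dots$ are independent uniform signs, and $z^{(j)}$ depends only on earlier answers.

**Step 1: a short list.** List a nonconstant node $\theta$ at the first step $j$ at which
$$\#\{m:z_m(\theta)\in\{z^{(1)},\dots,z^{(j)}\}\}>T.$$
Break ties by a fixed rule. The list at step $j$ is determined before $\xi_j$ is revealed, and every output node is eventually listed.

At most $MQ'$ nodes are ever listed. Otherwise, apply Theorem 4.2 to $MQ'+1\le2^\ell$ of them. Each has a good pair whose value was evaluated. By Conclusion 2, these give distinct pairs $(m,z^{(j)})$, of which there are only $MQ'$.

**Step 2: an auxiliary sign matrix.** Fix $N$ distinct list positions in $[2^\ell]$ and a unit vector $w\in\mathbb R^N$. Number the columns so that $|w_1|\ge\dots\ge|w_N|$. Let $\theta^{(n)}$ be the node at the position assigned to column $n$, once it exists. We fill an $M\times N$ matrix $S$ during the run.

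At step $j$, call $(m,n)$ a *candidate* if $\theta^{(n)}$ has been listed by step $j$ and $z_m(\theta^{(n)})=z^{(j)}$. Scan the candidates by increasing $n$, breaking ties by $m$. Accept a candidate if, in this step, fewer than $\mu$ have been accepted and none has been accepted in its row. Set the accepted entries to $\xi_j$. After the run, fill the remaining entries one at a time with fresh signs.

Every entry is filled exactly once. Each sign fills at most $\mu$ entries, which lie in distinct rows and are chosen before the sign is revealed. Let $W_j$ be the sum of $|w_n|$ over the entries filled by the $j$th sign. By Cauchy–Schwarz,
$$\sum_jW_j^2\le\mu\sum_{m,n}w_n^2=\mu M.$$

Let $\tilde y=y-\bar y\mathbf 1$, so $|\tilde y_m|\le2$. Then $\frac12\tilde y^\top Sw$ has the form $\sum_jd_j\xi_j$ with $|d_j|\le W_j$. Consider also the process
$$\sum_{m=1}^M\exp\Big(\mathrm i\sum_{n:\,(m,n)\text{ filled}}w_nS_{mn}\Big)\prod_{n:\,(m,n)\text{ unfilled}}\cos w_n.$$
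Filling $(m,n)$ with $\xi$ replaces a factor $\cos w_n$ by $\cos w_n+\mathrm i\xi\sin w_n$. Each row changes at most once per step. The increments of the real and imaginary parts therefore also have the form $d_j\xi_j$ with $|d_j|\le W_j$. The process starts at $M\prod_n\cos w_n\in[0,e^{-1/2}M]$.

By Azuma's inequality, except with probability $6e^{-\lambda^2/(2\mu M)}$,
$$|\tilde y^\top Sw|\le2\lambda,\qquad\Big|\sum_me^{\mathrm i(Sw)_m}\Big|\le e^{-1/2}M+2\lambda.\tag{8}$$

Take an $M^{-2}$-net of the unit sphere with at most $(3M^2)^N$ points. There are at most $2^{\ell N}$ choices of list positions. Set $\lambda=C_1\sqrt{\mu MN\ell}$ with $C_1$ large. With probability at least $1-1/M$, (8) holds for all choices of positions and all net points, each with its own matrix $S$. Assume this event.

**Step 3: comparison with the output.** Choose the list positions of the output nodes, and let $G_{mn}=g(z_m(\theta^{(n)}))$. Fix a net point $w$, with columns ordered as in Step 2. Then $G$ and $S$ agree at every accepted entry. Let $r_n$ be the number of other entries in column $n$. These are of two kinds.

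An entry of the first kind had its preactivation evaluated before its node was listed. Each column has at most $T$ of these.

An entry of the second kind was a rejected candidate. Apply Theorem 4.2 to the $N$ output nodes with parameter $\lceil\log M\rceil$. Consider the candidates at one step that lie in the first $n$ columns. The number accepted is the minimum of $\mu$ and the number of rows they occupy. By Conclusions 2 and 3, this is at least the number of good pairs among them. So the number rejected is at most the number of bad pairs among them. Each entry is a candidate at most once, so over all steps the first $n$ columns have at most $nT$ rejections.

Hence $r_1+\dots+r_n\le2nT$ for every $n$. Since $|w_n|$ is nonincreasing, summation by parts gives
$$\|(G-S)w\|_1\le2\sum_nr_n|w_n|\le4T\|w\|_1\le4T\sqrt N.$$

Replacing a unit vector by its nearest net point changes $Gw$ by at most $M\sqrt N/M^2\le1$ in $\ell_1$ norm. Put $E=\lambda+T\sqrt N$. From (8), *every* unit vector $w$ satisfies
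$$|\tilde y^\top Gw|\le10E,\qquad\Big|\sum_me^{\mathrm i(Gw)_m}\Big|\le e^{-1/2}M+5E.\tag{9}$$

**Step 4: the risk.** We have
$$\frac{E^2}{M^2}=O\Big(N\Big(\frac{\ell\log^2M}M+\frac{D^2\ell^4}{M^2}\Big)\Big).\tag{10}$$
As before, we may assume $E\le M/100$. The second bound in (9) is then at most $2M/3$.

The network's values on the examples are $w_0\mathbf1+\rho\,Gw$ for some reals $w_0,\rho$ and some unit vector $w$. Let $f$ be $Gw$ with its mean subtracted. Since $|t|\ge1-\cos t$,
$$\sqrt M\,\|f\|_2\ge\|f\|_1\ge\sum_m(1-\cos f_m)\ge M-\Big|\sum_me^{\mathrm i(Gw)_m}\Big|\ge\frac M3.$$
Also $\tilde y^\top f=\tilde y^\top Gw$. Minimizing the risk over $w_0$ and $\rho$ gives
$$J(\hat f)\ge\mathrm{Var}(y)-\frac{(\tilde y^\top f)^2}{M\|f\|_2^2}\ge\mathrm{Var}(y)-\frac{900E^2}{M^2}.$$
Together with (10), this proves (4) for each choice of coins, and hence for randomized algorithms. ∎
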